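# A Phase Transition for Nonparametric Regression on Markov Data with Arbitrary Outlier Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

When a fixed fraction of independent observations is replaced by arbitrary outliers, a regression function cannot be estimated consistently. Known bounds for Markov data carry the same error floor. We show that for Markov data the floor appears only above a critical contamination level. Outliers arrive at random times, with frequency at most θ. Their values may form any sequence independent of the clean sample and of those times, including a second Markov chain with a false regression function. For every reversible covariate chain with a continuous positive transition density, other than the i.i.d. chain, the critical level is positive. For small θ, a polynomial-time estimator that does not know the chain has squared error $n^{-2s/(2s+p)+O(1/\log(1/\theta))}$ over Hölder classes. For weakly dependent chains this loss in the exponent is necessary. For a chain with one mode of small strength λ, the critical level has order λ, and we determine the minimax exponent to leading order. For a second family, the critical level is exactly $\lambda/(1+\lambda)$.

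## 1 INTRODUCTION

Large data sets in finance and environmental monitoring are serially dependent, and some of their records are wrong. A basic question is whether a regression function can still be learned exactly when the fraction of wrong records does not shrink.

The starting point of this paper is the kernel-based robust Markov subsampling method of Anonymous (n.d.). That work analyzes regression from uniformly ergodic Markov samples under Huber contamination, and applies it to two time series with replaced records. Its excess risk bound contains a term $48M^2\theta'$, where θ′ is the contamination left in the subsample. Consistency is thus made to depend on θ′ → 0, which selection cannot achieve in general (Remark 1).

Related results fall into three groups.

(i) Minimax theory for independent data shows that a contamination term is unavoidable (Chen et al., 2016; 2018; Du et al., 2018; Li & Neykov, 2026).

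(ii) Robust methods for dependent data treat the dependence as a cost. Their guarantees keep a contamination term or need few outliers (Lecestre, 2023; Maity & Mitra, 2025; Lovas & Tukora, 2026).

(iii) Consistency is known when the corruption has structure. Examples are response errors chosen without regard to the covariates (Suggala et al., 2019; d'Orsi et al., 2021) and latent-variable models (Hu & Shum, 2012; Lacour & Vandekerkhove, 2026). The closest in spirit is Gassiat et al. (2020), where dependence in a signal separates it from unknown i.i.d. additive noise.

We use the pure replacement model of Martin & Yohai (1986) with i.i.d. replacement times and no assumption on the law of the replacing process. The outliers may imitate the dynamics of the clean data, so dependence by itself does not tell the two apart. The method rests on a different asymmetry. To forge a pattern on $k$ sites, the outliers must occupy all of them, which has probability at most $\theta^k$. A dependent chain carries patterns of strength $c^k$, with $c$ independent of θ.

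There are three contributions. First, we prove that the regression function is identified at small θ for every chain in a broad class. Second, we give an estimator based on linear programs, whose exponent tends to the clean minimax exponent as θ → 0. Third, we prove lower bounds that exhibit a phase transition and a rate exponent that varies with θ. To our knowledge, these are the first consistency and minimax results for regression under a fixed fraction of arbitrarily dependent outliers in both variables.

Some tools are borrowed. The square-free algebra and the positivity criterion for polymer sums come from statistical mechanics (Ruelle, 1969; Gruber & Kunz, 1971; Dobrushin, 1996). Exponents that depend on a noise level also arise in population recovery (Polyanskiy et al., 2017).

Section 2 sets up the model, Section 3 describes the estimator, Section 4 states the results and Section 5 concludes. Appendix A contains the main tools and Appendix B the proofs.

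## 2 PRELIMINARIES

### 2.1 REGRESSION MODEL WITH REPLACEMENT OUTLIERS

Let $(X_t)$ be a stationary Markov chain on $\mathbb X=[0,1]^p$ with marginal law $P$ and transition kernel $T(x,x')P(dx')$. Write $T_\ell$ for the ℓ-step density. Given the chain, the responses $Y_t\in[-1,1]$ are independent, and each is drawn from a fixed conditional law given $X_t$, with mean $f_0(X_t)$. Let $F$ be the law of $Z_t=(X_t,Y_t)$. We write $P\varphi$ and $F\xi$ for integrals. For $1\le t\le n$ we observe

$$\tilde Z_t=(\tilde X_t,\tilde Y_t)=(1-I_t)Z_t+I_tG_t .$$

The $I_t$ are i.i.d. Bernoulli(ϑ), where ϑ is unknown and at most a known $\theta\in(0,1/2]$. Put $\bar\vartheta=1-\vartheta$ and $\bar\theta=1-\theta$.

The sequences $(Z_t)$, $(I_t)$ and $(G_t)$ are independent. **Nothing else is assumed about $(G_t)$.** It may be dependent, nonstationary or deterministic, and may be designed with knowledge of $T$, $f_0$ and $n$. Records outside $\mathbb X\times[-1,1]$ are moved to a fixed point of that set.

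**Condition 1.** $P$ has a Lebesgue density bounded away from zero and infinity.

**Condition 2.** $T$ is continuous, positive and symmetric, and $T\not\equiv1$.

**Condition 3.** $f_0$ lies in the Hölder ball of smoothness $s>0$ and radius $R$.

Symmetry of $T$ is reversibility, and $T\equiv1$ is the i.i.d. case. The *critical level* $\theta_c(T)$ is the supremum of those θ for which some estimator is consistent in $L^1(P)$, uniformly over response laws satisfying Condition 3, all $\vartheta\le\theta$ and all $(G_t)$. It is zero if there is no such θ.

### 2.2 SQUARE-FREE POLYNOMIALS

For a finite set $W$, take commuting variables $(e_i)_{i\in W}$ with $e_i^2=0$. A polynomial has the form $q=\sum_{S\subset W}q_Se_S$, where $e_S=\prod_{i\in S}e_i$. It is invertible if $q_\emptyset\ne0$. Define

$$\|q\|=\sum_S|q_S|,\qquad |q|_\theta=\max_S\theta^{-|S|}|q_S|,\qquad [q]=q_W .$$

The norm $\|\cdot\|$ is submultiplicative. For vector coefficients, $|\cdot|$ is the maximum norm. For $c\in\mathbb R^W$ let $\pi(c)=\prod_i(1+c_ie_i)$. Then

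$$\pi(c+c')=\pi(c)\pi(c').\tag{1}$$

Let $\mathcal G$ be the convex hull of $\{\pi(c):c\in[0,\theta]^W\}$. By multilinearity it is a polytope with at most $2^{|W|}$ vertices.

## 3 METHODOLOGIES

We begin with an example. Let $P$ be uniform, and let $\chi_1,\chi_2$ be the first two Rademacher functions of the first coordinate. Consider the nonreversible chain

$$T(x,x')=1+\lambda\chi_1(x)\chi_2(x'),\qquad 0<\lambda<1.\tag{2}$$

For bounded ξ,

$$\mathbb E\Big[\xi(\tilde Z_t)\chi_1(\tilde X_t)\prod_{i=1}^{k-1}(\chi_1\chi_2)(\tilde X_{t+i})\,\chi_2(\tilde X_{t+k})\Big]=\bar\vartheta^{k+1}\lambda^kF\xi+O(\vartheta^k\|\xi\|_\infty).\tag{3}$$

Indeed $T_2\equiv1$, so the density of the clean sites is the product of $T$ over adjacent clean pairs. Expand this product. A clean site other than the first integrates to zero unless all its edges within the window are selected. Hence only two patterns contribute: all sites are clean, or the last $k$ are outliers. If $\vartheta<\bar\vartheta\lambda$, the first pattern dominates as $k$ grows.

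A general unknown chain offers no such parity check, so we use a factorization. A *probe* consists of a dyadic cube $B$, with $\psi=1_B$ applied to the covariate, and one of the windows

$$W_1=\{\ell,2\ell,\dots,(2m+1)\ell\},\qquad W_2=\{\pm\ell,\dots,\pm m\ell\}.$$

Here $m$ is odd and $1\le\ell\le m$. Put $L=m(2m+1)$, and let avg denote the average over $L<t\le n-L$. Define

$$\hat M=\operatorname{avg}\,\pi\big((\psi(\tilde X_{t+i}))_{i\in W}\big),\qquad \hat N(\xi)=\operatorname{avg}\,\xi(\tilde Z_t)\,\pi\big((\psi(\tilde X_{t+i}))_{i\in W}\big).$$

Let $M$ and $N(\xi)$ be their expectations given $(G_t)$. Averaging over $(I_t)$ and applying (1) gives

$$M=\bar\Phi\,\Gamma,\qquad N(\xi)=\bar\vartheta\,F(\xi\Phi)\,\Gamma+\vartheta\,\bar\Phi\,\Gamma_\xi,\tag{4}$$

where

$$\Phi(x)=\mathbb E\big[\pi\big((\bar\vartheta\psi(X_i))_{i}\big)\mid X_0=x\big],\qquad \bar\Phi=P\Phi,$$

$$\Gamma=\operatorname{avg}\,\pi\big((\vartheta\psi(G_{t+i}))_i\big),\qquad \Gamma_\xi=\operatorname{avg}\,\xi(G_t)\,\pi\big((\vartheta\psi(G_{t+i}))_i\big).$$

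Writing $\bar G=\operatorname{avg}\delta_{G_t}$, we have $\Gamma\in\mathcal G$ and $|\Gamma_\xi|_\theta\le\bar G|\xi|$.

If ξ is the true residual times a function of $x$, then $F(\xi\Phi)=0$, and so $N(\xi)\Gamma=M\,\vartheta\Gamma_\xi$. The unknown chain does not appear in this equation. This motivates the *factorization score*

$$D(\xi)=\min_{\Gamma'\in\mathcal G,\ q}\Big\{\|\hat N(\xi)\Gamma'-\hat Mq\|+\omega|q|_\theta\Big\},\tag{5}$$

which is the value of a linear program.

---

**Algorithm 1** Factorization Regression

1. **Input:** the data, θ, $s$, $R$, an odd integer $m$, a penalty $\omega>0$, and a bandwidth $h$ with $1/h\in\mathbb N$.
2. Form all probes with $\ell\le m$ and $B$ among the first $m$ dyadic cubes in a fixed enumeration.
3. Partition $\mathbb X$ into cubes $A$ of side $h$ and center $x_A$. Let $\mathbf p_A(x)$ list the monomials of degree less than $s$ in $(x-x_A)/h$.
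4. Set $\xi_{A,\beta}(x,y)=(y-\beta^\top\mathbf p_A(x))\,\mathbf p_A(x)1_A(x)$. Let $\mathcal D_A(\beta)$ be the maximum of $D(\xi_{A,\beta})$ over the probes.
5. Let $\hat\beta_A$ minimize $\mathcal D_A$ over vectors with entries in $n^{-1}\mathbb Z\cap[-R,R]$.
6. **Output:** $\hat f=\sum_A\hat\beta_A^\top\mathbf p_A1_A$.

---

**Remark 1.** (i) Below, $m=O(\log n)$. The running time is therefore polynomial in $n$ for fixed $s,p,R$.

(ii) The outliers cannot in general be located. Suppose $(G_t)$ is i.i.d. with law $F$. Changing one $I_t$ from 1 to 0 multiplies the conditional density of the data by at most $\kappa_0=(\max T)^2/\min T$. Every record is therefore an outlier with posterior probability at least $\vartheta/\kappa_0$. Every subsample has at least this expected contamination.

(iii) Independence of $(G_t)$ from the clean sample is needed. An outlier that may keep $X_t$ and redraw a binary response can give it mean $-\bar\theta f_0(X_t)/\theta$. This hides every $f_0$ with $\|f_0\|_\infty\le\theta$.

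(iv) The dependence must be present before contamination. A chain produced by resampling contaminated i.i.d. data carries no new information.

## 4 THEORETICAL RESULTS

### 4.1 VALIDITY OF THE FACTORIZATION

**Theorem 1.** *(Identification) Under Conditions 1 and 2 there is $\theta_0>0$ with the following property. Take any second model of the form in Section 2.1, with its own chain, outlier process and regression function $f_0'$. If both contamination rates are at most $\theta_0$ and the two observed processes have the same law, then $f_0=f_0'$ $P$-almost everywhere.*

No smoothness is needed. Applied to bounded functions of $Y$, the theorem identifies the whole conditional law of the response.

### 4.2 ASYMPTOTIC PROPERTIES OF THE ESTIMATOR

**Theorem 2.** *(Rate) Under Conditions 1–3 there are $\theta_0,C>0$, depending only on $(T,P,s,p,R)$, such that the following holds for $\theta\le\theta_0$. Run Algorithm 1 with $\omega=n^{-1/2}$, with $1/h=\lceil n^{1/(2s+p)}\rceil$, and with the smallest odd $m$ such that $\theta^m\le\omega$. For all large $n$, uniformly over $f_0$, $\vartheta\le\theta$ and $(G_t)$, with probability at least $1-2^{-m}$,*

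$$\|\hat f-f_0\|_{L^2(P)}^2\le C\,n^{-\frac{2s}{2s+p}+\frac{C}{\log(1/\theta)}}.$$

*In particular, $\theta_c(T)>0$.*

The left side is the excess risk under the clean law. The bound has no additive contamination term.

### 4.3 LOWER BOUND AND PHASE TRANSITION

For $\theta<r<1$ define

$$\alpha(r,\theta)=\frac{s\log(r/\theta)}{2s\log(1/\theta)+p\log(r/\theta)}.$$

**Theorem 3.** *(Lower bound) Assume Condition 1 and $|T-1|\le\sigma$, where $0<\sigma\le2^{-11}$. The chain may be known and need not be reversible. Put $r=512\sigma$.*

*(i) If $\theta\ge r$, all $f_0$ with $\|f_0\|_\infty\le\theta/8$ produce the same law of the data, for suitable response laws and outlier processes.*

*(ii) If $\theta<r$, there is $c_0>0$ such that the following holds for all large $n$. Every estimator satisfies $\|\hat f-f_0\|_{L^1(P)}\ge c_0n^{-\alpha(r,\theta)}$ with probability at least $1/2$, in some model satisfying Condition 3.*

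Part (i) gives $\theta_c=0$ for i.i.d. data. Thus, among chains with continuous, positive and symmetric $T$, **the critical level is zero exactly when the data are independent.** Moreover,

$$\frac{s}{2s+p}-\alpha(r,\theta)\ge\frac{2s^2\log(1/r)}{(2s+p)^2\log(1/\theta)} .$$

So for these weakly dependent chains, the loss in Theorem 2 has the right order.

**Theorem 4.** *(Phase transition) Assume Conditions 1 and 3. Let $T(x,x')=1+\lambda g(x)g(x')$, where $g$ is continuous, $Pg=0$ and $Pg^2=1$. There are positive constants $\lambda_0,c_1,C$, independent of λ and θ, such that for $0<\lambda\le\lambda_0$,*

$$c_1\lambda\le\theta_c(T)\le C\lambda .$$

*For $\theta\le c_1\lambda$, the minimax $L^1(P)$ rate in probability lies between*

$$n^{-\alpha(\lambda,\theta)-C/\log(1/\theta)}\quad\text{and}\quad n^{-\alpha(\lambda,\theta)+C/\log(1/\theta)} .$$

*Algorithm 1, suitably tuned, attains the upper bound.*

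For example, if $\lambda=\theta^{b}$ with $0<b<1$, the minimax exponent tends to $s(1-b)/\{2s+p(1-b)\}$ as θ → 0.

**Theorem 5.** *(Exact critical level) For the chain (2), $\theta_c(T)=\lambda/(1+\lambda)$.*

Every number in $(0,1/2)$ is therefore the critical level of some uniformly ergodic chain.

## 5 CONCLUSION

Serial dependence makes exact recovery of a regression function possible under a fixed fraction of arbitrarily dependent outliers, even when no individual outlier can be recognized. At low levels, contamination costs part of the rate exponent. Above the critical level, consistency is lost.

The results have limits. For a general chain, $\theta_0$ comes from a spectral argument and may be small. The lower bound on the exponent is proved only under weak dependence. The exact value of $\theta_c(T)$ for a general reversible chain remains open.

## REFERENCES

Anonymous (n.d.). Kernel-based robust Markov subsampling for regularized nonparametric regression with contaminated data. Manuscript.

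Chen, M., Gao, C., Ren, Z. (2016). A general decision theory for Huber's ε-contamination model. *Electron. J. Stat.* 10.

Chen, M., Gao, C., Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* 46.

Dobrushin, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2*, 177.

d'Orsi, T., Novikov, G., Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Du, S. S., Wang, Y., Balakrishnan, S., Ravikumar, P., Singh, A. (2018). Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406.

Gassiat, É., Le Corff, S., Lehéricy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR* 21.

Gruber, C., Kunz, H. (1971). General properties of polymer systems. *Comm. Math. Phys.* 22.

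Hu, Y., Shum, M. (2012). Nonparametric identification of dynamic models with unobserved state variables. *J. Econometrics* 171.

Lacour, C., Vandekerkhove, P. (2026). Gold standard process Markovian poisoning: a semiparametric approach. arXiv:2601.07503.

Lecestre, A. (2023). Robust estimation for ergodic Markovian processes. arXiv:2307.03666.

Li, Y., Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Lovas, A., Tukora, M. (2026). Robust nonparametric methods for α-mixing sequences via median-of-means. arXiv:2610.15974.

Maity, S., Mitra, A. (2025). Adversarially-robust TD learning with Markovian data: finite-time rates and fundamental limits. arXiv:2502.04662.

Martin, R. D., Yohai, V. J. (1986). Influence functionals for time series. *Ann. Statist.* 14.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.

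Polyanskiy, Y., Suresh, A. T., Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results*. Benjamin.

Suggala, A. S., Bhatia, K., Ravikumar, P., Jain, P. (2019). Adaptive hard thresholding for near-optimal consistent robust regression. *COLT*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

## A MAIN TOOLS FOR THEORETICAL RESULTS

The constant $C\ge1$ may change between occurrences. It depends only on $(T,P,s,p,R)$. In the setting of Theorem 4 it depends on $g$ but not on λ. The constant $C_0$ may also depend on λ and θ.

### A.1 MAIN TOOLS FOR THE UPPER BOUNDS

Fix a lag ℓ. Let $\Delta=T_\ell-1$, viewed also as an integral operator with respect to $P$, and suppose $|\Delta|\le\sigma$. Take bounded functions $\varphi_1,\dots,\varphi_k$ with $P\varphi_j=0$ and $P|\varphi_j|\le1$. For $0\le j\le k$ define

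$$1+\rho_j(x)=\frac{\mathbb E\big[\prod_{i>j}(1+e_i\varphi_i(X_{i\ell}))\mid X_{j\ell}=x\big]}{\mathbb E\prod_{i>j}(1+e_i\varphi_i(X_{i\ell}))}.$$

Then $\rho_k=0$, $P\rho_j=0$, and $\rho_j$ has no constant term. With $w=(1+e_j\varphi_j)(1+\rho_j)$, the Markov property gives $1+\rho_{j-1}=T_\ell w/Pw$, and $Pw=1+e_jP(\varphi_j\rho_j)$. Therefore

$$\rho_{j-1}=\Delta\rho_j+e_j\big\{\Delta\varphi_j+\Delta(\varphi_j\rho_j)-P(\varphi_j\rho_j)\Delta\rho_j\big\},\tag{6}$$

$$\mathbb E\prod_j(1+e_j\varphi_j(X_{j\ell}))=\prod_j\big(1+e_jP(\varphi_j\rho_j)\big).\tag{7}$$

**Lemma 1.** *If $\sigma\le1/8$, then $\sum_{S\neq\emptyset}|\rho_j(x)_S|\,(8\sigma)^{j-\max S}\le1/2$ for all $j$ and $x$. If the chain is also reversible, then for any probe of lag ℓ the ratio $\Omega=\Phi/\bar\Phi$ satisfies*

$$|\Omega(x)_S|\le3(8\sigma)^{|S|},\qquad\|\bar\Phi^{-1}\|\le2\cdot3^{|W|}.\tag{8}$$

*Proof.* Give $e_S$ the weight $(8\sigma)^{j-\max S}$ and constants the weight 1. The resulting weighted $\ell^1$ norm is submultiplicative. Let $r_j$ be the supremum over $x$ of this norm of $\rho_j(x)$. By (6), $r_{j-1}\le(8\sigma)^{-1}\sigma(1+r_j)^2$. Hence $r_j\le1/2$ by induction.

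Now take $\varphi_j=\varphi=\bar\vartheta(\psi-b)$, where $b=P(B)$. By (1), this centering removes a common factor $\prod_i(1+\bar\vartheta be_i)$ from Φ and $\bar\Phi$. For $W_1$ we get $\Omega=1+\rho_0$. For $W_2$, past and future are independent given $X_0$, so

$$\Omega=\frac{(1+\rho^-)(1+\rho^+)}{1+P(\rho^-\rho^+)},\tag{9}$$

where $\rho^\pm$ are copies of $\rho_0$ in the left and right variables. Since $|S|\le\max S$, each copy has norm at most $1/2$ for the weights $(8\sigma)^{-|S|}$. In that norm, Ω is at most $(3/2)^2(4/3)=3$.

Finally, $\bar\Phi$ is the product of the common factor, one or two products of the form (7), and, for $W_2$, the denominator of (9). Inverting each factor gives $\|\bar\Phi^{-1}\|\le2^{|W|}(3/2)^{|W|}(4/3)$. ∎

The next result is the core of the argument. It shows that a long pattern of the clean chain keeps its sign for every outlier sequence, so that averaging over sequences cannot cancel it.

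**Proposition 1.** *Under Conditions 1 and 2 there are a dyadic cube $B$, a lag ℓ with $|T_\ell-1|\le1/8$, a continuous function $u$ and $\theta_0>0$ with the following property. Put $u_{W_1}=u$ and $u_{W_2}=u^2-1$. Let $\theta\le\theta_0$, let $m$ be odd and let $W\in\{W_1,W_2\}$. There is $a\in[0,1]^W$, with at least $m+1$ zero entries, such that every $c\in a+[0,2\theta]^W$ satisfies*

$$\sup_x\big|[\Omega(x)\pi(c)]-\gamma_c\,u_W(x)\big|\le\gamma_c/8\quad\text{for some }\gamma_c\ge C^{-m}.\tag{10}$$

*In the setting of Theorem 4, with $\lambda\le\lambda_0$ and $\theta\le c_1\lambda$, one may take $\ell=1$, $a=0$ and $\gamma_c\ge(\lambda/C)^{2m+1}$.*

*Proof.* **Step 1: the slowest modes.** The operator with kernel $T-1$ is compact, self-adjoint and nonzero on $L^2(P)$. Its norm $\lambda_1$ is less than 1 because $\min T>0$. Let $K(x,x')=\sum_ig_i(x)g_i(x')$ be the projection onto its eigenspaces for $\pm\lambda_1$. The finitely many $g_i$ are continuous and centered.

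For even ℓ put $\lambda=\lambda_1^\ell$ and $\zeta=\|\Delta/\lambda-K\|_\infty$. With $s_x=T(x,\cdot)-1$, we have $\Delta(x,x')=\langle s_x,(T-1)^{\ell-2}s_{x'}\rangle$, where the power is that of the integral operator. The spectral theorem gives ζ → 0 as ℓ → ∞. In particular we may take $\sigma\le C\lambda$.

Let $\kappa=K(x_*,x_*)$ be the maximum of $K(x,x)$. Then κ > 1. Indeed, the mean of $K(x,x)$ is the rank of $K$, and if the rank is one then $g_1$ vanishes somewhere on the connected set $\mathbb X$. Set $u=K(\cdot,x_*)/\sqrt\kappa$. Then $Ku=u$, $Pu^2=1$ and $u(x_*)=\sqrt\kappa$.

Let $B\ni x_*$ be a dyadic cube. Put $b=P(B)$, $w_B=b^{-1}\int_Bw\,dP$ and $\varepsilon=\sup_{x\in\mathbb X,\,x'\in B}|K(x,x')-K(x,x_*)|$. Then

$$K(\psi w)=b\{\sqrt\kappa\,u\,w_B+O(\varepsilon\|w\|_\infty)\}.$$

In this proof, $O$-constants depend only on $K$. As operators on bounded functions,

$$K\psi K(\psi-b)=b^2\{u\otimes v+O(\varepsilon)\},\qquad v(w)=\sqrt\kappa\,\{\kappa w_B-(Kw)_B\}.\tag{11}$$

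Here $\|v\|=O(1)$ and $v(u)=\kappa(\kappa-1)+O(\varepsilon)$.

**Step 2: a linear recursion.** Consider $k$ sites on one side, with $\varphi=\bar\vartheta(\psi-b)$. For $d\ge0$, let $V_j^{(d)}(x_1,\dots,x_d)$ be the coefficient of $e_{j+1}\cdots e_k$ in

$$\rho_j(x_1)\cdots\rho_j(x_d)\prod_{i>j}(1+c_ie_i).$$

Then $V_k=(1,0,0,\dots)$. Multiplying $d$ copies of (6) gives $V_{j-1}=\mathcal L_{c_j}V_j$, where

$$(\mathcal L_cV)^{(d)}=\Delta^{\otimes d}\Big\{cV^{(d)}+\sum_{i=1}^d\varphi(x_i)\big(V^{(d-1)}(x_{-i})+V^{(d)}\big)-d\int\varphi(x')V^{(d+1)}(\cdot,x')P(dx')\Big\}.$$

For Λ ≥ 1, use the norm

$$\|V\|=\max\Big\{\|V^{(1)}\|_\infty,\ \Lambda\sup_{d\ne1}2^d\|V^{(d)}\|_\infty\Big\}.$$

Let $E_d$ project onto level $d$. Suppose $|c|\le2$ and $\sigma\le1/8$. Levels 0 and 2 contribute at most $2\sigma\|V\|/\Lambda$ to level 1. The weighted output at a level $d\ge2$ is at most $\Lambda(2\sigma)^d(3d+2)\|V\|=O(\Lambda\lambda^2)\|V\|$. Hence

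$$\mathcal L_c=cE_0+\lambda\{K(c+\varphi)E_1+O(\zeta')\},\qquad E_0\mathcal L_c=cE_0,\qquad\zeta'=\zeta+\Lambda^{-1}+\Lambda\lambda.\tag{12}$$

If $|c|\le2\theta$ and $|c'-\bar\vartheta b|\le2\theta$, then $c'+\varphi=\bar\vartheta\psi+O(\theta)$. Regard $u$ and $v$ as acting at level 1. By (11) and (12),

$$\mathcal L_{c'}\mathcal L_c=(\lambda\bar\vartheta b)^2\Big\{u\otimes v+O\Big(\varepsilon+\frac{\zeta'+\theta/\lambda^2}{b^2}\Big)\Big\}.\tag{13}$$

Also,

$$\mathcal L_cV_k=(c,\Delta\varphi,0,\dots)=\lambda\bar\vartheta b\Big\{\sqrt\kappa\,u+O\Big(\varepsilon+\frac{\zeta+\Lambda\theta/\lambda}{b}\Big)\Big\}.\tag{14}$$

**Step 3: an invariant cone.** Call $V$ *aligned with gain* γ > 0 if $\|V-\gamma u\|\le\eta\gamma$. For small η and ε, such a $V$ has $v(V)\ge\gamma\kappa(\kappa-1)/2$. If $\|\mathcal B-u\otimes v\|\le\eta'$, then

$$\|\mathcal BV-v(V)u\|\le\eta'(\|u\|+\eta)\gamma .$$

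So $\mathcal BV$ is aligned with gain $v(V)$, provided η′ is small in terms of η and $K$.

Fix a small η. Then choose, in order, $B$ small, Λ large, ℓ large and $\theta_0$ small. This makes the errors in (13) and (14) as small as required.

For odd $k$, set $a_j=\bar\vartheta b$ for odd $j<k$, and $a_j=0$ otherwise. Then $(k+1)/2$ entries vanish. By (14), $V_{k-1}$ is aligned. The remaining steps come in pairs of the form (13). Hence $V_0$ is aligned, with gain at least $C^{-k}$.

**Step 4: the two windows.** For $W_1$, take $k=2m+1$. Then

$$[\Omega(x)\pi(c)]=V_0^{(0)}+V_0^{(1)}(x)=\gamma\{u(x)+O(\eta)\}.$$

For $W_2$, take $k=m$ on each side, obtaining aligned vectors $V_\pm$ with gains $\gamma_\pm$. Expand the denominator of (9) as a finite geometric series:

$$[\Omega(x)\pi(c)]=\sum_{d\ge0}(-1)^d\int\prod_{\pm}\big\{V_\pm^{(d)}(\mathbf x)+V_\pm^{(d+1)}(\mathbf x,x)\big\}P^{\otimes d}(d\mathbf x).$$

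After division by $\gamma_-\gamma_+$, the term $d=0$ is $u(x)^2+O(\eta)$ and the term $d=1$ is $-1+O(\eta)$. Each later term is $O(\eta^24^{-d})$. This proves (10) when η is small enough.

**The chain of Theorem 4.** With $\ell=1$ we have $\Delta=\lambda K$, $K=g\otimes g$, $u=\pm g$ and ζ = 0. Now

$$K(\psi-b)=b\{u\otimes v_1+O(\varepsilon)\},\qquad v_1(w)=\sqrt\kappa\,w_B-P(uw),$$

and $v_1(u)=\kappa-1+O(\varepsilon)$. For $|c|\le2\theta$, (12) gives

$$\mathcal L_c=\lambda\bar\vartheta b\,\{u\otimes v_1+O(\varepsilon+(\zeta'+\theta/\lambda)/b)\}.$$

Choose η, $B$, Λ, $\lambda_0$ and $c_1$ in this order. Step 3 then applies to single steps with $a=0$, and each step multiplies the gain by at least $\lambda/C$. Step 4 is unchanged. ∎

Put $\tau=\prod_{i\in W}(2\theta+a_i)$. Then $\tau\le(C\theta)^m$. In the setting of Theorem 4, $\tau\le(2\theta)^{2m}$.

**Proposition 2.** *In the setting of Proposition 1, let $A\subset\mathbb X$ have sufficiently small diameter. One of the two windows has the following property. For every $\Gamma'\in\mathcal G$ there are a number γ, obeying the lower bound on $\gamma_c$, and a function $J$ with $\gamma/8\le J\le C\gamma$ on $A$, such that for all bounded ξ and all $q$,*

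$$|F(\xi J)|\le C^m\|N(\xi)\Gamma'-Mq\|+2\tau\big(|q|_\theta+\bar G|\xi|\big).\tag{15}$$

*Proof.* We always have $\max(|u|,|u^2-1|)\ge1/2$. By uniform continuity, some $u_W$ has constant sign and modulus at least $1/4$ on $A$.

By (1), $\Gamma\Gamma'\pi(a)$ is an average of polynomials $\pi(c)$ with $c\in a+[0,2\theta]^W$. Averaging (10) shows that $J=\pm[\Omega\,\Gamma\Gamma'\pi(a)]$ has the stated bounds for a suitable sign. By (4),

$$\bar\vartheta F(\xi\Omega)\Gamma\Gamma'=\bar\Phi^{-1}\{N(\xi)\Gamma'-Mq\}+q\Gamma-\vartheta\Gamma_\xi\Gamma'.$$

Multiply by $\pi(a)$ and take the top coefficient. The first term is bounded using (8) and $\|\pi(a)\|\le2^{|W|}$. For the second,

$$|[q\Gamma\pi(a)]|\le|q|_\theta\sum_S\theta^{|S|}\prod_{i\notin S}(\theta+a_i)=\tau|q|_\theta .$$

The third is bounded in the same way. Finally, $\bar\vartheta\ge1/2$. ∎

**Lemma 2.** *Suppose $\inf T>0$ and $n\ge4L\ge4$. Let $H_t$ be a function of $(Z_i,I_i)_{|i-t|\le L}$, possibly varying with $t$, with values in a Euclidean unit ball. Then $\mathbb E\|\operatorname{avg}(H_t-\mathbb EH_t)\|_2^2\le CL/n$.*

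*Proof.* After $j$ steps, the chain is within $(1-\inf T)^j$ of $P$ in total variation. The covariance of $H_t$ and $H_{t'}$ is therefore at most $4(1-\inf T)^{(|t-t'|-2L)_+}$. Sum over $t$ and $t'$. ∎

### A.2 MAIN TOOLS FOR THE LOWER BOUNDS

Given real weights $w_S$ on the nonempty subsets of $\{1,\dots,n\}$, define

$$\Xi_w(V)=\sum_{\mathcal S}\prod_{S\in\mathcal S}w_S .$$

The sum runs over families $\mathcal S$ of pairwise disjoint nonempty subsets of $V$, including the empty family. Write $\Xi_w$ when $V=\{1,\dots,n\}$. The next lemma is the classical criterion of Gruber & Kunz (1971), proved by induction in the manner of Dobrushin (1996).

**Lemma 3.** *Let $z>1$, and suppose $\sum_{S\ni t}|w_S|z^{|S|-1}\le1-1/z$ for every $t$. Then $\Xi_w(V)\ge\Xi_w(V\setminus t)/z>0$ whenever $t\in V$.*

*Proof.* We have $\Xi_w(V)=\Xi_w(V\setminus t)+\sum_{t\in S\subset V}w_S\,\Xi_w(V\setminus S)$. By induction on $|V|$, $0<\Xi_w(V\setminus S)\le z^{|S|-1}\Xi_w(V\setminus t)$. ∎

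Let ν be the product of $P$ and the uniform law on $\{\pm1\}$. Call $w$ *centered* if $w_S$ is a function of the records indexed by $S$, with ν-integral zero in each of them. If also $\Xi_w\ge0$, then $\Xi_w$ is a probability density with respect to $\nu^{\otimes n}$, and its marginal on $V$ is $\Xi_w(V)$.

Take ϑ = θ. If the clean and outlier processes have centered weights $w$ and $w'$, the observed density is

$$\sum_V\bar\theta^{|V|}\theta^{n-|V|}\,\Xi_w(V)\,\Xi_{w'}(V^c)=\Xi_{\tilde w},\qquad\tilde w_S=\bar\theta^{|S|}w_S+\theta^{|S|}w'_S.\tag{16}$$

To check this, expand both sides. Each site not covered by a set contributes $\bar\theta+\theta=1$.

Define the Ursell functions $U_S$ by writing the $P^{\otimes V}$-density of $(X_i)_{i\in V}$ as the sum, over partitions of $V$, of the products of $U_S$ over the blocks. Equivalently,

$$\log\mathbb E\prod_i(1+e_i\varphi_i(X_i))=\sum_{S\ne\emptyset}e_S\int U_S\prod_{i\in S}\varphi_i\,dP^{\otimes S}.\tag{17}$$

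For singletons $U_S=1$. Taking one $\varphi_i=1$ shows that, for $|S|\ge2$, $U_S$ integrates to zero in each variable.

**Lemma 4.** *If $|T-1|\le\sigma\le1/8$, then $\|U_S\|_\infty\le(16\sigma)^{\operatorname{diam}S}$.*

*Proof.* Let $|S|\ge2$ and shift so that $\min S=0$. For centered $\varphi_i$ with $P|\varphi_i|\le1$, the part of (17) containing $e_0$ is $e_0P(\varphi_0\rho_0)$. By Lemma 1, the coefficient of $e_S$ has modulus at most $(8\sigma)^{\operatorname{diam}S}/2$.

Centering a general $\varphi_i$ leaves the integral unchanged and at most doubles its $L^1$ norm. Take the supremum over the $\varphi_i$ and use $|S|\le\operatorname{diam}S+1$. ∎

Now let $Y_t\in\{\pm1\}$ have conditional mean $f(X_t)$, with $\|f\|_\infty\le\delta\le1$. The clean process has centered weights $w^0+d$, where $w^0_S=U_S1\{|S|\ge2\}$ and

$$d_S=U_S\Big\{\prod_{t\in S}(1+y_tf(x_t))-1\Big\}.$$

For $1\le k\le\infty$, consider the outlier weights

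$$w'_S=-(\bar\theta/\theta)^{|S|}\,d_S\,1\{\operatorname{diam}S<k\}.\tag{18}$$

Whenever they satisfy Lemma 3, they define an admissible outlier process. By (16), the observed weights are then

$$\tilde w_S=\bar\theta^{|S|}\big(w^0_S+d_S1\{\operatorname{diam}S\ge k\}\big).\tag{19}$$

For $k=\infty$ these do not depend on $f$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOF OF VALIDITY OF THE FACTORIZATION

*Proof of Theorem 1.* Take $\theta=\theta_0$. Average Γ, $\Gamma_\xi$ and $\bar G$ over the outlier process. Then (4) and Proposition 2 remain valid, and $M$ and $N$ are common to the two models.

For a small cube $A$, let

$$\xi(x,y)=(y-f_0'(x))\operatorname{sgn}(f_0-f_0')(x)\,1_A(x).$$

In the second model, ξ has conditional mean zero given $x$. So (4) for that model gives $N(\xi)\Gamma'=Mq$ for some $\Gamma'\in\mathcal G$ and some $q$ with $|q|_\theta\le2$. Now (15) for the first model yields

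$$\int_A|f_0-f_0'|\,dP\le64\,\tau/\gamma\le(C\theta_0)^m .$$

Decrease $\theta_0$ so that $C\theta_0<1$, and let $m\to\infty$. ∎

### B.2 PROOF OF ASYMPTOTIC PROPERTIES

*Proof of Theorem 2.* Condition on $(G_t)$. For large $n$, the algorithm includes both probes of Proposition 1, and its cubes are small enough for Proposition 2.

**Sampling error.** Let $\varepsilon_0$ be the maximum of $\|\hat M-M\|$ over the probes. Let $\varepsilon_A$ be the supremum of $\|\hat N(\xi_{A,\beta})-N(\xi_{A,\beta})\|$ over the probes and over $|\beta|\le R$.

The function $\xi_{A,\beta}$ is affine in β, there are at most $C^m$ coefficients over all probes, and the cubes are disjoint. Apply Lemma 2 to vectors indexed by $A$. This gives $\mathbb E(\varepsilon_0^2+\sum_A\varepsilon_A^2)\le C^m/n$. By Markov's inequality, with probability at least $1-2^{-m}$,

$$\varepsilon_0^2+\sum_A\varepsilon_A^2\le C^m/n.\tag{20}$$

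Work on this event. Then $\tau+\varepsilon_0\le C^m\omega$. For every $\Gamma'\in\mathcal G$, every $q$ and every $\xi=\xi_{A,\beta}$,

$$\big|\,\|\hat N(\xi)\Gamma'-\hat Mq\|-\|N(\xi)\Gamma'-Mq\|\,\big|\le C^m(\varepsilon_A+\omega|q|_\theta).\tag{21}$$

**A small score implies a small error.** Rounding the Taylor coefficients of $f_0$ gives a grid point $\beta_A$ with $\sup_A|f_0-\beta_A^\top\mathbf p_A|\le Ch^s$. Put $\hat\xi=\xi_{A,\hat\beta_A}$, and take a minimizer $(\Gamma',q)$ of (5) for the probe given by Proposition 2. Since $D(\hat\xi)\le\mathcal D_A(\beta_A)$, (15) and (21) give

$$|F(\hat\xi J)|\le C^m\{\mathcal D_A(\beta_A)+\varepsilon_A+\omega\bar G(A)\}.$$

Let $\beta=\beta_A-\hat\beta_A$. By Condition 1 and the bounds on $J$,

$$\beta^\top F(\hat\xi J)=\int_A\big(\beta^\top\mathbf p_A+f_0-\beta_A^\top\mathbf p_A\big)\,\beta^\top\mathbf p_A\,J\,dP\ge\gamma h^p\big(|\beta|^2/C-Ch^s|\beta|\big).$$

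Consequently

$$\sup_A|\hat f-f_0|\le Ch^s+\frac{C^m}{\gamma h^p}\{\mathcal D_A(\beta_A)+\varepsilon_A+\omega\bar G(A)\}.\tag{22}$$

**The truth has a small score.** For any probe and $\xi=\xi_{A,\beta_A}$, choose $\Gamma'=\Gamma$ and $q=\vartheta\Gamma_\xi$. By (4),

$$N(\xi)\Gamma-Mq=\bar\vartheta F(\xi\Phi)\Gamma^2,$$

which has norm at most $C^mh^{p+s}$. Hence, by (21),

$$\mathcal D_A(\beta_A)\le C^m\{h^{p+s}+\varepsilon_A+\omega\bar G(A)\}.$$

Insert this in (22), square, and sum over $A$. Using $\gamma\ge C^{-m}$, $\sum_A\bar G(A)^2\le1$ and (20), we get

$$\|\hat f-f_0\|_{L^2(P)}^2\le C^m\Big(h^{2s}+\frac1{nh^p}\Big).$$

The result follows because $m\le\log n/\{2\log(1/\theta)\}+2$. ∎

### B.3 PROOF OF THE LOWER BOUND AND PHASE TRANSITION

*Proof of Theorem 3.* At most $4^j$ sets of diameter $j$ contain a given site, and each has at most $j+1$ elements. Also $|d_S|\le\delta2^{|S|}\|U_S\|_\infty$. By Lemma 4, the weights (18) satisfy

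$$\sum_{S\ni t}|w'_S|2^{|S|-1}\le\frac{2\delta}\theta\sum_{0\le j<k}\Big(\frac r{2\theta}\Big)^j.\tag{23}$$

(i) If $\theta\ge r$ and $\delta\le\theta/8$, the right side is at most $1/2$ for $k=\infty$. Lemma 3 with $z=2$ and (19) prove the claim.

(ii) If $\theta<r$, the right side of (23) is at most $1/2$ provided

$$\delta(r/\theta)^k\le\theta/8.\tag{24}$$

Let $\mathsf p_f=\Xi_{\tilde w}$ be the observed density. Since $r\le1/4$, the weights (19) satisfy

$$\sum_{S\ni t}|\tilde w_S|2^{|S|-1}\le2\sum_{j\ge1}(r/2)^j\le1/2 .$$

Lemma 3 therefore gives $0<\Xi_{\tilde w}(S^c)\le2^{|S|}\mathsf p_f$.

Flipping $y_t$ changes only the weights with $S\ni t$ and $\operatorname{diam}S\ge k$, each by at most $|f(x_t)|2^{|S|}\|U_S\|_\infty$. The relative change of $\mathsf p_f$ is thus at most

$$4|f(x_t)|\sum_{j\ge k}(r/2)^j\le5|f(x_t)|\,r^k=:c_t .$$

The same holds for the reverse flip. So $\mathsf L=\log(\mathsf p_f/\mathsf p_0)$ changes by at most $c_t$.

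Under $\mathsf p_0$, the labels are independent fair signs given the covariates. Write $\mathbb E_y$ for the average over them. Since $\mathbb E_yd_S=0$ and disjoint sets use disjoint labels, $\mathbb E_ye^{\mathsf L}=1$. In particular $\mathbb E_y\mathsf L\le0$.

The bounded differences inequality (McDiarmid, 1989) states that $\log\mathbb E_ye^{z(\mathsf L-\mathbb E_y\mathsf L)}\le z^2\sum_tc_t^2/8$. Together with Jensen's inequality, it gives

$$\mathbb E_y[\mathsf Le^{\mathsf L}]\le\log\mathbb E_ye^{2\mathsf L}\le\tfrac12\sum_tc_t^2 .$$

Averaging over the covariates,

$$\mathrm{KL}(\mathsf p_f\,\|\,\mathsf p_0)\le13\,n\delta^2r^{2k}.\tag{25}$$

Let $k$ be the smallest positive integer with $n\theta^{2k}(\theta/r)^{kp/s}\le1$. Put $1/h=\lceil(r/\theta)^{k/s}\rceil$ and $\delta=\epsilon h^s$, with a small fixed $\epsilon\le\theta/8$. Then (24) holds, and (25) is at most $13\epsilon^2h^{-p}$.

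Place a smooth bump of height δ inside each cube of side $h$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives $\mathsf M\ge2^{h^{-p}/8}$ sums of bumps that are $\delta/C$-separated in $L^1(P)$ from each other and from zero. For small ϵ, they satisfy Condition 3 and their divergences from $\mathsf p_0$ are at most $(\log\mathsf M)/16$.

Under these conditions, and for large $\mathsf M$, every estimator errs by half the separation with probability at least $1/2$ under one of the hypotheses (Tsybakov, 2009, Theorem 2.5). Finally, $h^s$ is at least a constant multiple of $n^{-\alpha(r,\theta)}$. ∎

*Proof of Theorem 4.* Apply Theorem 3 with $\sigma=\lambda\|g\|_\infty^2$. Part (i) gives $\theta_c\le C\lambda$. Part (ii) gives the lower rate, because $0\le\partial\alpha/\partial\log r\le1/\{2\log(1/\theta)\}$.

For the upper rate, let $m$ be the largest odd integer with $n\theta^{4m}(\theta/\lambda)^{2mp/s}\ge1$. Take

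$$\omega=\theta^{2m},\qquad1/h=\lceil(\lambda/\theta)^{2m/s}\rceil .$$

Then $n^{-1/2}\le(nh^p)^{-1/2}\le C\omega$, $\tau\le C^m\omega$ and $1/n\le Ch^s$. So (20)–(22) hold as before, now with $\gamma\ge(\lambda/C)^{2m+1}$.

We bound the score of the truth more carefully. For any probe and $\xi=\xi_{A,\beta_A}$, choose

$$\Gamma'=\Gamma,\qquad q=\vartheta\Gamma_\xi+\bar\vartheta F(\xi\Omega)\Gamma .$$

By (4), $N(\xi)\Gamma-Mq=0$. Since $|T_\ell-1|\le\sigma$ at every lag, (8) gives $|(\Omega(x)\Gamma)_S|\le3(8\sigma+\theta)^{|S|}$. Therefore

$$|q|_\theta\le C\bar G(A)+C_0C^mh^{p+s}(\lambda/\theta)^{2m}.$$

By (21),

$$\mathcal D_A(\beta_A)\le C_0C^m\{\varepsilon_A+\omega\bar G(A)+h^{p+s}\lambda^{2m}\}.$$

Insert this in (22) and sum over $A$. By (20) and Cauchy–Schwarz, $\sum_A\varepsilon_A\le C^m(nh^p)^{-1/2}$. Hence

$$\|\hat f-f_0\|_{L^1(P)}\le C_0C^m\big(h^s+\lambda^{-2m}\omega\big)\le C_0C^m(\theta/\lambda)^{2m}.$$

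By the choice of $m$, this is at most $C_0n^{-\alpha(\lambda,\theta)+C/\log(1/\theta)}$. It tends to zero for $\theta\le c_1\lambda$ once $c_1$ is small enough. Thus $\theta_c\ge c_1\lambda$. ∎

*Proof of Theorem 5.* Put $\varrho=\bar\theta\lambda/\theta$. Then ϱ > 1 exactly when $\theta<\lambda/(1+\lambda)$.

Suppose ϱ > 1. Average the statistic in (3) over $t$, once with $\xi=y1_A(x)$ and once with $\xi=1_A(x)$. Divide both averages by $\bar\vartheta^{k+1}\lambda^k$. By (3) and Lemma 2, the results equal $\int_Af_0\,dP$ and $P(A)$ up to

$$O(\varrho^{-k})+O_p\big((\bar\theta\lambda)^{-k}\sqrt{k/n}\big).$$

Estimate $f_0$ on $A$ by their ratio, clipped to $[-1,1]$. The ratio does not involve ϑ. Letting $k\to\infty$ slowly, and $h\to0$ more slowly, gives uniform consistency.

Suppose ϱ < 1. Expanding the product of transition densities shows that $U_S=0$ unless $S$ is an interval, in which case $|U_S|=\lambda^{|S|-1}$. Choose $z>1$ with $z^2\varrho<1$. For $k=\infty$ and $\delta\le\min(1,z-1)$, the weights (18) satisfy

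$$\sum_{S\ni t}|w'_S|z^{|S|-1}\le\lambda^{-1}\sum_{j\ge1}j\,(z\varrho)^j\{(1+\delta)^j-1\}.$$

The right side tends to zero with δ, by dominated convergence. So Lemma 3 applies for some δ > 0 that does not depend on $n$. By (19), all $f_0$ with $\|f_0\|_\infty\le\delta$ then give the same law of the data, and no estimator is uniformly consistent. ∎
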